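# The Attention Activation Decides Which Function Classes Transformers Learn In-context

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can run gradient descent on a neural network inside their forward pass, and this is a leading explanation of how they learn function classes in-context. This paper determines when that explanation is complete. We study polynomial-size transformers that tolerate inverse-polynomial rounding errors and stay accurate on all sufficiently long prompts. The attention activation sorts them into three strictly increasing levels. With linear or polynomial attention, they learn exactly the classes that approximate gradient descent on a neural network learns. ReLU, sigmoid and all other non-polynomial entrywise activations obeying a mild growth condition form the second level. One such attention layer learns, under every input distribution, a class on which approximate gradient descent fails for every network of subexponential size. This advantage vanishes if the input distribution is fixed. Softmax attention forms the third level. One softmax layer with random weights can draw independent examples from a prompt of any length, without positional encodings, so softmax transformers learn exactly the efficiently PAC learnable classes. Both separations are exponential and unconditional. They hold at every polynomial depth, and they survive exact arithmetic up to depth nearly linear in the input dimension.

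## 1. Introduction

In-context learning (ICL) is the ability of a trained sequence model to infer a task from labeled examples in its prompt while its weights stay fixed. Garg et al. 2022 turned this into a question about function classes: which classes can a transformer learn in this way? The best developed answer is that the forward pass runs gradient descent (Akyürek et al., 2023; Von Oswald et al., 2023; Bai et al., 2023). Wang et al. 2024 give this answer a very general form. For a broad family of attention activations, they construct transformers that perform approximate gradient descent on networks of any depth, and they use those networks as *bridges* to linear, indicator and smooth functions. They close by suggesting that every class approximable by neural networks can be learned in-context.

Does gradient descent on some bridge account for everything a transformer can learn? Is the attention activation only a matter of convenience? We settle both questions in a setting that keeps two features of these constructions: every step tolerates a small error, and the model does not grow with the prompt. Write $\mathsf{GD}$ for the classes learnable through a bridge, $\mathsf{SQ}$ for those efficiently learnable from statistical queries, and $\mathsf{PAC}$ for those efficiently learnable from examples. Our main result (Theorem 7) is

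$$\mathsf{GD}=\mathsf{SQ}=\mathsf{ICL}(\text{linear})\ \subsetneq\ \mathsf{ICL}(\text{ReLU})=\mathsf{ICL}(\text{sigmoid})\ \subsetneq\ \mathsf{ICL}(\text{softmax})=\mathsf{PAC}.$$

In Section 3, we show that bridges explain everything in two cases: polynomial attention, and entrywise attention with a fixed input distribution.

In Section 4, we show that non-polynomial entrywise activations are interchangeable and go beyond all bridges. We also show that they cannot learn parities, although parities are small 2-layer networks.

In Section 5, we show that softmax attention can sample from its own prompt and can therefore run any efficient learning algorithm.

Our contributions are the following:

- We characterize the function classes learnable in-context with polynomial attention and with softmax attention. For a fixed input distribution, we do so for every activation considered.
- We give an explicit class that one attention layer learns and that approximate gradient descent cannot learn efficiently with any network, initialization or loss.
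- We prove exponential separations between linear and ReLU attention, and between ReLU and softmax attention, with no complexity assumption.

### 1.1. Related Work

**In-context learning** Fu et al. 2024 find that trained transformers can converge faster than gradient descent, and Shen et al. 2024 report behavioral differences between the two. Neither excludes gradient descent on a different network. To our knowledge, no function class was known to be learnable by attention but not through any bridge. Letey et al. 2026 study the limits of a linear attention block on nonlinear targets. Raj & Reddy 2026 view deep linear attention as a sequence of adaptive pooled measurements, which is close in spirit to our Theorem 1.

**Attention activations** ReLU attention divided by the sequence length can match softmax empirically (Wortsman et al., 2023). Well-known separations between transformers and cheaper architectures use tasks whose memory requirement grows with the prompt (Sanford et al., 2024; Jelassi et al., 2024). Our targets have $O(d)$-bit descriptions, so such arguments do not apply. That a single token has vanishing influence in a long prompt goes back to Hahn 2020.

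**Statistical queries and sampling** Kearns 1998 introduced statistical queries and proved parities hard for them. Blum et al. 2003 extended this to queries on a few examples at once. The equivalence of low-precision gradient descent and statistical queries is due to Abbe et al. 2021, and we include a short proof for our definitions.

The closest work is Feldman & Ghazi 2017. Building on Feldman 2017, they show that lines in a finite plane are learnable from queries on pairs of examples but not from ordinary queries, and that the gap closes for a fixed input distribution. Their queries solve for the line through two points, which attention is not known to do. We find a class whose pairwise test is bilinear. Their simulation handles one scalar query, while Theorem 2 must reproduce a whole function of the token at each layer.

Our sampler adapts precision sampling from streaming algorithms (Andoni et al., 2011; Jowhari et al., 2011).

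## 2. Preliminaries

The letters $C,c$ denote positive constants that depend only on the activations involved and may change from line to line.

### 2.1. Transformers

The input is a sequence $\mathbf h_1,\dots,\mathbf h_{N+1}\in\mathbb R^D$. The last token is the query, and it is not attended to.

**Definition 2.1.** (Attention layer) A layer with $M$ heads has scores $s^m_{ij}=\langle \mathbf Q_m\mathbf h_i,\mathbf K_m\mathbf h_j\rangle$ and maps

$$\mathbf h_i\mapsto \mathbf h_i+\sum_{m=1}^M\sum_{j=1}^N\alpha^m_{ij}\mathbf V_m\mathbf h_j .$$

For an entrywise activation $\sigma$, we take $\alpha^m_{ij}=\sigma(s^m_{ij})/N$, following Wang et al. 2024. For softmax, $\alpha^m_{ij}=e^{s^m_{ij}}/\sum_{j'\le N}e^{s^m_{ij'}}$.

**Definition 2.2.** (MLP layer) An MLP layer maps $\mathbf h_i\mapsto\mathbf h_i+\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\mathbf h_i)$.

A transformer layer is an attention sub-layer followed by an MLP sub-layer. Similarly to Bai et al. 2023, entries are clipped to $[-R,R]$ after each sub-layer, for an integer $R\ge1$. A transformer has *size* $S\ge2$ if its depth $L$, its dimensions, its number of heads, $R$ and the magnitudes of its weights are all at most $S$.

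**Definition 2.3.** ($\tau$-run) For $\tau\in(0,1]$, a $\tau$-run is a forward pass in which arbitrary errors of $\ell_\infty$ norm at most $\tau$ are added to the tokens after each sub-layer, before clipping.

**Definition 2.4.** (Tame activation) An activation $\sigma\not\equiv0$ is tame if, for some integer $C_\sigma$ and all $s,t$,

$$|\sigma(s)-\sigma(t)|\le C_\sigma(1+|s|+|t|)^{C_\sigma}|s-t|.$$

Nonzero polynomials, ReLU, sigmoid, arctan, softplus and GELU are tame.

### 2.2. Neural Networks

The following is the procedure that the transformers of Wang et al. 2024 simulate.

**Definition 2.5.** (Bridge) A bridge consists of a ReLU network $\mathrm{pred}(\mathbf w,\mathbf x)$ with biases, an initial point, a step size $\eta$, a number of steps $T$, and a domain $\mathcal W$. The domain is a product of closed intervals, some of which may be single points. A $\tau$-run performs $T$ updates

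$$\mathbf w\leftarrow\mathrm{Proj}_{\mathcal W}\big(\mathbf w-\eta(\nabla L_N(\mathbf w)+\boldsymbol\xi)\big),\qquad\|\boldsymbol\xi\|_\infty\le\tau,$$

where $L_N(\mathbf w)=\frac1{2N}\sum_i(\mathrm{pred}(\mathbf w,\mathbf x_i)-y_i)^2$. It then evaluates the network at the query.

Per-example gradients are computed by backpropagation and clipped entrywise. The size $S$ of a bridge bounds the number of weights, $T$, the clipping level, and the magnitudes and bit lengths of its constants, which are rational.

### 2.3. In-context Learning

A function class $\mathcal F$ consists of a set of functions $\{0,1\}^d\to\{0,1\}$ for each $d$. A *task* is a target $f\in\mathcal F$ together with an input distribution $\mathrm P$. We write $\mu$ for the law of $(\mathbf x,f(\mathbf x))$ on $\mathcal Z=\{0,1\}^{d+1}$, and $\mu\varphi$ for the mean of a function $\varphi$.

The prompt consists of independent examples $\mathbf z_1,\dots,\mathbf z_N\sim\mu$ and the query $\mathbf z_{N+1}=(\mathbf x_{N+1},0)$, where $\mathbf x_{N+1}\sim\mathrm P$. Token $i$ starts as $[\mathbf z_i;\mathbf p]$, where $\mathbf p$ is a fixed 0/1 vector belonging to the model. The prediction $\hat y$ is a designated coordinate of the last token. All predictions are clipped to $[0,1]$. The *risk* of a transformer or bridge is

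$$\mathbb E\sup_{\tau\text{-runs}}|\hat y-f(\mathbf x_{N+1})|.$$

**Definition 2.6.** (In-context learnability) We write $\mathcal F\in\mathsf{ICL}(\sigma)$ if, for all $d$ and $\epsilon$, there is a distribution over $\sigma$-transformers of size $S=\mathrm{poly}(d/\epsilon)$ whose expected risk at $\tau=1/S$ is at most $\epsilon$, for every task and every $N\ge S$. The families $\mathsf{ICL}(\text{softmax})$ and $\mathsf{GD}$ are defined likewise, with softmax transformers and with bridges.

Random weights play the role of the learner's coins. For any given prior over tasks and lengths, they can be fixed without increasing the average risk. Our lower bounds hold on average over explicit priors, so they also apply to models pre-trained on those priors.

#### 2.3.1. PAC and Statistical Query Learning

Our models are non-uniform, so we use the circuit versions of the classical notions (Valiant, 1984; Kearns, 1998). A class is in $\mathsf{PAC}$ if a random circuit of size $\mathrm{poly}(d/\epsilon)$, reading examples and a query point, errs with probability at most $\epsilon$ on every task.

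For $\mathsf{SQ}$, the learner reads no examples. It adaptively submits circuits $\varphi:\mathcal Z\to\{0,1\}$ and receives $\mu\varphi$ up to an inverse-polynomial tolerance. It must succeed with every oracle whose answers depend only on the task and the queries so far. Polynomially bounded real queries reduce to Boolean ones bit by bit.

A subscript $\mathrm P$, as in $\mathsf{SQ}_{\mathrm P}$, means that one input distribution is fixed for each $d$.

## 3. In-context Learning within Gradient Descent

Our simulations and lower bounds share one tool, which applies to a wider family of models.

**Definition 3.1.** (Averaging network) An averaging network has states $\mathbf h_i^0=e_i(\mathbf z_i)$ and, for $l\le L$,

$$\mathbf h_i^l=\Phi_l\Big(\mathbf h_i^{l-1},\ \frac1N\sum_{j\le N}k_l(\mathbf h_i^{l-1},\mathbf h_j^{l-1})+\boldsymbol\xi_i^l\Big).$$

The maps $e_i,\Phi_l$ are arbitrary, and the kernels $k_l$ take values in $[-B,B]^D$ with $B\ge1$. The prediction is a function of $\mathbf h^L_{N+1}$. In a $\tau$-run, $\|\boldsymbol\xi_i^l\|_\infty\le\tau$.

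A transformer of size $S$ with a tame activation is an averaging network with $B=S^C$. This remains true with arbitrary positional encodings inside the clipping range.

**Lemma 3.2** (Shadow run)**.** *Let $\mathbf a_i^l$ be any random vectors, and define shadow states by $\mathbf r_i^0=\mathbf h_i^0$ and $\mathbf r_i^l=\Phi_l(\mathbf r_i^{l-1},\mathbf a_i^l)$. Call token $i$ bad if, for some $l$,*

$$\Big\|\mathbf a_i^l-\frac1N\sum_{j\le N}k_l(\mathbf r_i^{l-1},\mathbf r_j^{l-1})\Big\|_\infty>\frac\tau2 .$$

*If each token is bad with probability at most $\delta$, then with probability at least $1-5B\delta/\tau$ some $\tau$-run has $\mathbf h^L_{N+1}=\mathbf r^L_{N+1}$.*

Badness is defined by the shadow states alone, so failures do not compound from layer to layer. This is what allows polynomial depth.

### 3.1. Polynomial Attention

**Theorem 1** (Polynomial attention)**.** *For every tame $\sigma$, we have $\mathsf{GD}=\mathsf{SQ}\subseteq\mathsf{ICL}(\sigma)$. If $\sigma$ is a polynomial, then $\mathsf{ICL}(\sigma)=\mathsf{GD}$. The same holds for a fixed input distribution.*

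Polynomial attention sees the prompt only through polynomially many moments of the current tokens, and each moment is a statistical query.

### 3.2. A Fixed Input Distribution

For other activations, every token asks its own question about the prompt. When $\mathrm P$ is known, we can answer most of these questions at once by fitting soft labels to a small synthetic prompt.

**Theorem 2** (Fixed distribution)**.** *For every tame $\sigma$ and every $\mathrm P$, we have $\mathsf{ICL}_{\mathrm P}(\sigma)=\mathsf{GD}_{\mathrm P}=\mathsf{SQ}_{\mathrm P}$.*

*Remark* 3.3. This is a converse to the constructions of Wang et al. 2024. For a fixed input distribution, whatever entrywise attention can learn by any mechanism can also be learned through a bridge.

## 4. In-context Learning beyond Gradient Descent

We first show that there is only one non-polynomial level. The next lemma is a quantitative form of the criterion of Leshno et al. 1993. Its proof uses a ridgelet representation (Sonoda & Murata, 2017).

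**Lemma 4.1** (Changing the activation)**.** *Let $\sigma,\sigma'$ be tame, with $\sigma$ not a polynomial. For every $\tau$ and every $\sigma'$-transformer of size $S$, there is a $\sigma$-transformer of the same depth and size $(S/\tau)^C$ whose $(\tau/S)^C$-runs restrict to $\tau$-runs of the original.*

### 4.1. Indicator Functions of Lines

Let $d=3n$ and $q=2^n$, and identify $\{0,1\}^d$ with $\mathbb F_q^3$ through a basis over $\mathbb F_2$. For $u,v,w\in\mathbb F_q$, put

$$\Gamma_{u,v,w}=\{(t,\ ut+v,\ vt+w):t\in\mathbb F_q\}.$$

The class $\mathrm{Line}$ consists of the indicators of these sets, which are lines of the symplectic generalized quadrangle (Payne & Thas, 1984). Each indicator is a conjunction of $2n$ parity checks, so it is exactly a 3-layer ReLU network of width $O(d^2)$.

For $\mathbf x=(a,b,c)$ and $\mathbf x'=(a',b',c')$, define $\omega(\mathbf x,\mathbf x')=c+c'+ab'+a'b$. If $\mathbf x'$ is the point of $\Gamma=\Gamma_{u,v,w}$ with parameter $t$, then

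$$\omega(\mathbf x,\mathbf x')=t\,(b+ua+v)+(c+va+w).\tag{1}$$

So $\omega(\mathbf x,\cdot)$ vanishes on all of $\Gamma$ if $\mathbf x\in\Gamma$, and on at most one point of $\Gamma$ otherwise. Each bit of $\omega$ is an attention score modulo 2. A transformer can therefore test the query against the positive examples without ever finding $(u,v,w)$.

**Theorem 3** (One attention layer learns lines)**.** *For every $\epsilon\in(0,1/2)$, there is a deterministic 2-layer ReLU transformer of size $\mathrm{poly}(d/\epsilon)$, with $O(d^3)$ heads in its first layer and none in its second, such that the following holds. At $\tau=(\epsilon/d)^C$, its risk is at most $\epsilon$ for every $f\in\mathrm{Line}$, every $\mathrm P$ and every $N\ge Cd^2\epsilon^{-2}\log(d/\epsilon)$.*

The *line prior* draws $(u,v,w)$ uniformly. It lets $\mathrm P$ be the equal mixture of the uniform distributions on $\Gamma$ and on its complement.

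**Theorem 4** (No bridge learns lines)**.** *Under the line prior, every bridge of size $S$, and every transformer of size $S$ with polynomial activation, has average risk at least*

$$\frac12-(S/\tau)^C\Big(\frac1N+2^{-d/3}\Big).$$

*For bridges this holds with any parametric model and any loss. For transformers it holds with any positional encodings.*

### 4.2. Parity Functions

The *parity prior* takes $\mathrm P$ uniform and lets $f$ be a uniformly random affine function over $\mathbb F_2$.

**Theorem 5** (Entrywise attention does not learn parities)**.** *Under the parity prior, every averaging network has average risk at least*

$$\frac12-160\,LD\,(B/\tau)^3\Big(\frac1N+2^{-d}\Big).$$

*Remark* 4.2. Parities are 2-layer ReLU networks of width $O(d)$, and they are in $\mathsf{PAC}$. So for entrywise attention, even exact representation by a small network together with an efficient learning algorithm does not imply in-context learnability.

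**Exact arithmetic** Rounding errors are needed in these lower bounds only for very deep models.

**Corollary 4.3** (No rounding errors)**.** *Suppose an $L$-layer $\sigma$-transformer of size $S$, run exactly, has average error at most $0.4$ at prompt length $N$. Suppose also that $\sigma$ is polynomial and the prior is the line prior, or that $\sigma$ is tame and the prior is the parity prior. Then*

$$L\log S\ge c\min(d,\log N).$$

## 5. Softmax Attention

With positional encodings and a bounded length, softmax attention can simply copy the first few examples. Here there are no positions, the weights are fixed and $N$ is unbounded, so no individual token can receive noticeable attention. We give a random weight to each *value* $\mathbf z\in\mathcal Z$. Now and then one value dominates a head, and the chance that this value is $\mathbf z$ is nearly proportional to its frequency in the prompt.

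**Lemma 5.1** (Sampling from the prompt)**.** *For $\zeta\in(0,1/100)$, there is a random softmax transformer with $O(1)$ layers, only one of which uses attention, with the following properties. Its size and $1/\tau$ are $\mathrm{poly}(d/\zeta)$, and its scores are $O(d+\log(1/\zeta))$. For every $N$ and every prompt, its weights can be coupled with a uniform index $I\in[N]$ so that, with probability at least $1-17\zeta$, every $\tau$-run writes $\mathbf z_I$ into the query token up to error $\zeta$ per coordinate.*

**Theorem 6** (Softmax runs any learner)**.** *Let $\mathcal A$ be a circuit of size $s$ and depth $\Delta$ that reads $m$ examples and a query point, and let $\epsilon\in(0,1/2)$. There is a random softmax transformer with $\Delta+O(1)$ layers, only one of which uses attention, whose size and $1/\tau$ are $\mathrm{poly}(s,m,d,1/\epsilon)$. On every task and for every $N\ge2m^2/\epsilon$, its expected risk exceeds the error probability of $\mathcal A$ by at most $\epsilon$.*

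Matrix rank over $\mathbb F_2$ has polynomial-size circuits of depth $O(\log^2d)$ (Mulmuley, 1987). Hence $O(\log^2d)$ softmax layers learn parities to any constant error at all large lengths. By Corollary 4.3, polynomial-size ReLU attention needs $\Omega(d/\log d)$ layers for this, even in exact arithmetic.

Scores of order $d$ are necessary.

**Corollary 5.2** (Score scale)**.** *Suppose a softmax transformer of size $S$ has scores in $[-\Lambda,\Lambda]$ in all $\tau$-runs, and has average risk at most $0.4$ under the parity prior. Then $\Lambda+\log(S/\tau)\ge c\min(d,\log N)$.*

We can now state the full classification.

**Theorem 7** (Three levels)**.** *Let $\sigma$ be tame.*

1. *If $\sigma$ is a polynomial, then $\mathsf{ICL}(\sigma)=\mathsf{GD}=\mathsf{SQ}$.*
2. *Otherwise $\mathsf{ICL}(\sigma)=\mathsf{ICL}(\mathrm{ReLU})$ and $\mathsf{GD}\subsetneq\mathsf{ICL}(\sigma)\subsetneq\mathsf{PAC}$.*
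3. *$\mathsf{ICL}(\mathrm{softmax})=\mathsf{PAC}$.*

*For a fixed $\mathrm P$, the first two levels both equal $\mathsf{SQ}_{\mathrm P}$ and the third equals $\mathsf{PAC}_{\mathrm P}$.*

*Remark* 5.3. The requirement to handle long prompts is essential. If $N$ is fixed in advance and the precision is sufficiently finer than $1/N$, gradient descent can already simulate any PAC learner (Abbe et al., 2021). Theorems 4 and 5 take effect once $N$ exceeds a fixed polynomial in $S/\tau$.

## 6. Conclusion

Gradient descent on a neural network accounts for all in-context learning by polynomial attention, and for all in-context learning by entrywise attention when the input distribution is fixed. When that distribution varies, comparing the query with individual examples is exponentially more powerful. Softmax attention is exponentially more powerful again, and it reaches every efficiently learnable class.

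These results concern the existence of weights, and they do not say what pre-training finds. Two questions remain open: whether the middle level has a description in classical terms, and whether one deterministic softmax transformer can replace the random one for all tasks at once.

## A. Basic Tools

**Lemma A.1** (Error growth)**.** *In an $L$-layer transformer of size $S$, with tame or softmax attention, every $\tau$-run stays within $S^{CL}\tau$ of the exact run, for every $N$.*

*Proof.* Use the maximum norm over all tokens and coordinates. Inside the clipping range, values are at most $S^3$ and scores are at most $S^7$ in magnitude, and both are $S^C$-Lipschitz. A tame $\sigma$ is bounded by $S^C$ and is $S^C$-Lipschitz on this range of scores. Changing all scores by at most $t$ changes a softmax average by at most $2tS^3$. So every sub-layer is $S^C$-Lipschitz, and the claim follows by induction. □

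**Lemma A.2** (Circuits)**.** *A Boolean circuit of size $s$ and depth $\Delta$ can be evaluated inside each token by $\Delta$ MLP layers of size $\mathrm{poly}(s)$. Within a transformer of depth $L$, all its bits are correct up to $2L\tau$, provided $\tau\le1/\mathrm{poly}(s,L)$.*

*Proof.* Let $\mathrm{gate}(t)=\mathrm{ReLU}(3t-1)-\mathrm{ReLU}(3t-2)$. It equals $0$ for $t\le1/3$ and $1$ for $t\ge2/3$. NOT is $\mathrm{gate}(1-b)$, OR is $\mathrm{gate}(\sum_ib_i)$, and the AND of $k$ bits is $\mathrm{gate}(\sum_ib_i-k+1)$. Write each output into an unused coordinate. A stored bit drifts by at most $2L\tau$ during the run. For small $\tau$ every gate therefore operates in a flat region and is exact. □

*Proof of Lemma 3.2.* By Markov's inequality, with probability at least $1-\delta-4B\delta/\tau$ the query is good and at most $\tau N/(4B)$ examples are bad. On this event we build a run in which all good tokens follow their shadow states.

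Suppose they do so before layer $l$. For a good token $i$, the actual average differs from the shadow average by at most $2B\cdot\tau/(4B)=\tau/2$. It is therefore within $\tau$ of $\mathbf a_i^l$, and a legal error makes it equal to $\mathbf a_i^l$. Bad tokens receive zero error. □

## B. In-context Learning within Gradient Descent

We first put statistical query learners in a normal form by random rounding, as in Impagliazzo et al. 2022.

**Lemma B.1.** *Let $\mathcal F\in\mathsf{SQ}$. For each $\epsilon$ there are $\delta\in(0,1)$ and $T$, random thresholds $\theta_1,\dots,\theta_T\in[0,1]$, and random circuits $\varphi_t(\mathbf z;\beta_{<t})$ and $h(\mathbf x;\beta_{\le T})$, with $1/\delta$, $T$ and all sizes polynomial, such that the following holds for every task. Put $\beta_t=\mathbf 1\{\mu\varphi_t>\theta_t\}$. Then $h$ has expected error at most $\epsilon$, and with probability at least $1-\epsilon$ we have $|\mu\varphi_t-\theta_t|\ge\delta$ for all $t$.*

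*Proof.* Let the learner make $T_0$ queries of tolerance $\tau_0$. Take $\tau_0$ and $\delta\le\epsilon\tau_0/(2T_0)$ to be powers of two. For each query $\varphi$, draw a fresh uniform multiple $u$ of $\delta$ in $[0,\tau_0)$. Compare $\mu\varphi$ with the thresholds $u+j\tau_0$ for $0\le j<1/\tau_0$.

If $k$ comparisons are positive, then $k\tau_0$ is a valid answer. The query is determined before $u$ is drawn, and at most two values of $u$ put a threshold at distance less than $\delta$ from $\mu\varphi$. A union bound finishes the proof. □

### B.1. Proof of Theorem 1

Each step preserves performance task by task, so it also applies to a fixed $\mathrm P$.

The bits $\beta_t$ of Lemma B.1 do not depend on the prompt. So for $N\ge C\delta^{-2}\log(2T/\epsilon)$, with probability at least $1-\epsilon$, the empirical mean of every $\varphi_t$ is within $\delta/4$ of $\mu\varphi_t$. In the first two steps we assume this event and the gap event of Lemma B.1, at a cost of $2\epsilon$ in risk.

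**From statistical queries to transformers:** Fix $t_0$ with $\sigma(t_0)\ne0$. Suppose every token holds $\beta_{<t}$. MLP layers evaluate $\varphi_t$ in each token. One head with constant score $t_0$ and value $\varphi_t/\sigma(t_0)$ writes the empirical mean $\hat\varphi_t$ into every token.

For inverse-polynomial $\tau$ the accumulated error is at most $\delta/4$, so $\mathrm{gate}(2(\hat\varphi_t-\theta_t)/\delta)=\beta_t$ in every token. After $T$ rounds, the query token evaluates $h$.

**From statistical queries to bridges:** The free parameters are $w_1,\dots,w_T\in[-1,1]$, initially zero. They are stored as first-layer biases $w_t+2$, which ReLU passes on unchanged. The domain $\mathcal W$ freezes all other weights.

Using $\mathrm{gate}(\pm w_t)$, the network reads $w_t$ as *unset* if $|w_t|\le1/8$, and as the bit $\mathbf 1\{w_t>0\}$ if $|w_t|\ge7/8$. If no parameter is unset, it outputs $h(\mathbf x)$. Otherwise let $t$ be the first unset index. The network computes $b_0=\varphi_t(\mathbf x,0)$ and $b_1=\varphi_t(\mathbf x,1)$ with gates, and outputs

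$$\mathrm{pred}=w_tu-\frac{b_0-\theta_t}{u},\qquad u=b_1-b_0+\delta/4 .$$

This is a choice among $4T$ fixed affine functions of $\mathbf w$. A bit $g$ selects an affine function $A$ with $|A|<K$ through the identity $gA=\mathrm{ReLU}(A+K(2g-1))-Kg$. So the network has polynomial size.

All gates are locally constant. Hence the loss has zero derivative in every free parameter other than $w_t$, and

$$-\partial_{w_t}\tfrac12(\mathrm{pred}-y)^2=\varphi_t(\mathbf x,y)-\theta_t+y\delta/4-w_tu^2 .$$

Take $\eta=8/\delta$ and $\tau\le\delta^2/(256T)$. Gradient errors move each parameter by at most $T\eta\tau\le\delta/32$ in total, so $|w_tu^2|\le\delta/16$. At step $t$, the update of $w_t$ has the sign of $\mu\varphi_t-\theta_t$ and magnitude at least

$$\eta(\delta-\delta/4-\delta/4-\delta/16-\tau)\ge2 .$$

The projection therefore sets $w_t=2\beta_t-1$. After $T$ steps the network computes $h$.

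**From bridges to statistical queries:** Run the bridge, replacing each empirical gradient by an estimate of the mean clipped gradient that is accurate to $\tau/2$. All numbers have polynomially many bits. The resulting trajectory is independent of the prompt, so it is a $\tau$-run with probability tending to 1 as $N\to\infty$. Its expected error is thus at most $\epsilon$. Rounding the prediction to a bit at most doubles the error.

**From transformers to statistical queries:** The learner draws the weights of the transformer. Layer by layer it builds circuits for maps $\mathbf a^l,\mathbf r^l:\mathcal Z\to\mathbb R^D$ with

$$\mathbf r^0(\mathbf z)=[\mathbf z;\mathbf p],\qquad\mathbf r^l(\mathbf z)=\Phi_l(\mathbf r^{l-1}(\mathbf z),\mathbf a^l(\mathbf z)).$$

Numbers are kept on a grid of inverse-polynomial mesh. We include the rounding of the MLP output in $\Phi_l$, which is a legal error. The hypothesis is the prediction read from $\mathbf r^L(\mathbf x,0)$. Put

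$$\mathbf g^l(\mathbf z)=\mathbb E_{\mathbf z'\sim\mu}\,k_l(\mathbf r^{l-1}(\mathbf z),\mathbf r^{l-1}(\mathbf z')),\qquad\pi=\mathrm P\times\mathrm{Unif}\{0,1\},$$

and suppose that, for some $\delta'\ge0$,

$$\pi\big\{\mathbf z:\|\mathbf a^l(\mathbf z)-\mathbf g^l(\mathbf z)\|_\infty>\tau/4\text{ for some }l\big\}\le\delta'.\tag{2}$$

Draw an independent prompt and apply Lemma 3.2 with $\mathbf a_i^l=\mathbf a^l(\mathbf z_i)$. Each token has density at most 2 with respect to $\pi$, and the empirical averages converge uniformly on the finite set $\mathcal Z$. So each token is bad with probability at most $2\delta'+o(1)$ as $N\to\infty$.

The error of the hypothesis is therefore at most $\liminf_N\mathrm{risk}+10B\delta'/\tau$. By Fatou's lemma, the first term averages to at most $\epsilon$ over the weights. It suffices to achieve (2) with $\delta'=\epsilon\tau/B$.

If $\sigma$ is a polynomial, then

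$$k_l(\mathbf h,\mathbf h')=\sum_\alpha\mathbf c_\alpha(\mathbf h)\,(\mathbf h')^\alpha.\tag{3}$$

The sum runs over at most $S^C$ monomials of degree at most $\deg\sigma+1$, and all factors are bounded by $S^C$. Query the means of $\mathbf r^{l-1}(\mathbf z')^\alpha$ with tolerance $\tau S^{-C}$, and substitute them into (3) to define $\mathbf a^l$. This gives (2) with $\delta'=0$. □

### B.2. Proof of Theorem 2

It remains to achieve (2) for a tame $\sigma$ when $\mathrm P$ is fixed. Samples from $\mathrm P$ can now be part of the learner's randomness.

Fix a layer $l$, condition on the earlier layers, and put $t=\tau/32$. Using a lookup table for $\sigma$, a polynomial-size circuit computes $\kappa(\mathbf z,\mathbf z')\in[-B,B]^D$ within $t$ of $k_l(\mathbf r^{l-1}(\mathbf z),\mathbf r^{l-1}(\mathbf z'))$. Let $\mathbf g(\mathbf z)=\mu\kappa(\mathbf z,\cdot)$.

**A synthetic prompt:** Draw fresh points $\mathbf x_1,\dots,\mathbf x_{n_1}\sim\mathrm P$. For soft labels $\mathbf u\in[0,1]^{n_1}$, set

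$$\mathbf g_{\mathbf u}(\mathbf z)=\frac1{n_1}\sum_j\big[u_j\,\kappa(\mathbf z,(\mathbf x_j,1))+(1-u_j)\,\kappa(\mathbf z,(\mathbf x_j,0))\big].$$

Take $n_1=\lceil C(B/t)^2(d+\log(DL/\epsilon))\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/L$ the true labels $u_j=f(\mathbf x_j)$ give $\|\mathbf g_{\mathbf u}-\mathbf g\|_\infty\le t$ on all of $\mathcal Z$.

**Fitting the labels:** Draw $n_2$ fresh probes from $\pi$, and estimate $\mathbf g$ at each probe to accuracy $t$ by statistical queries. By linear programming, find $\mathbf u$ such that $\mathbf g_{\mathbf u}$ is within $2t$ of all the estimates. The true labels show that this is feasible. Round $\mathbf u$ down to multiples of $t/(2B)$. Then $\|\mathbf g_{\mathbf u}-\mathbf g\|_\infty\le4t$ at every probe.

There are at most $(2B/t+1)^{n_1}$ rounded vectors. A vector that violates this bound on a set of $\pi$-measure above $\delta'/L$ passes all probes with probability at most $e^{-\delta'n_2/L}$. So take

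$$n_2=\big\lceil(L/\delta')\big(n_1\log(2B/t+1)+\log(L/\epsilon)\big)\big\rceil .$$

With probability at least $1-\epsilon/L$, the chosen $\mathbf u$ satisfies the bound outside a set of measure $\delta'/L$. Let $\mathbf a^l$ be $\mathbf g_{\mathbf u}$, rounded to within $t$. Outside that set, $\|\mathbf a^l-\mathbf g^l\|_\infty\le6t\le\tau/4$. Over all layers, (2) holds with probability at least $1-2\epsilon$.

**Total size:** The circuit computes $\mathbf r^l(\mathbf z)$ from $\mathbf r^{l-1}(\mathbf z)$ and the stored constants $\mathbf u$, $\mathbf r^{l-1}(\mathbf x_j,0)$ and $\mathbf r^{l-1}(\mathbf x_j,1)$. Its size therefore grows additively with $l$ and stays polynomial. □

## C. In-context Learning beyond Gradient Descent

### C.1. Proof of Lemma 4.1

Let $g:[-1,1]\to[-1,1]$ be 1-Lipschitz and let $\gamma\in(0,1)$. We first approximate $g$ uniformly to within $\gamma$ by a sum $\sum_kc_k\sigma(a_kt+b_k)$ whose length and parameters are at most $(2/\gamma)^C$.

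Extending and mollifying $g$ gives a smooth $u$ supported in $[-3,3]$, within $\gamma/2$ of $g$ on $[-1,1]$, with $\|u^{(r)}\|_\infty=O_r(\gamma^{-r})$.

Since $\sigma$ is a tempered distribution and not a polynomial, its Fourier transform is not supported at the origin. So there is a Schwartz function $\psi$ with $\int\sigma\psi=1$ whose transform $\hat\psi$ has compact support in $\mathbb R\setminus\{0\}$. Define a Schwartz function $F$ on $\mathbb R^2$ by

$$\hat F(\lambda_1,\lambda_2)=u(\lambda_1/\lambda_2)\,\hat\psi(\lambda_2).$$

The function $s\mapsto\int F(a,s-at)\,da$ has Fourier transform $\hat F(t\lambda,\lambda)=u(t)\hat\psi(\lambda)$. Hence

$$\iint F(a,b)\,\sigma(at+b)\,da\,db=u(t)\int\sigma\psi=u(t).$$

The support of $\hat F$ lies in a fixed compact set. With $r=C_\sigma+4$, integration by parts gives

$$|F|+|\nabla F|\le C\gamma^{-r}(1+|a|+|b|)^{-r}.$$

For $|t|\le1$, restricting the integral to $[-A,A]^2$ therefore costs $O(\gamma^{-r}/A)$, and the integrand is $O(\gamma^{-r})$-Lipschitz in $(a,b)$. Take $A$ and the inverse mesh polynomial in $1/\gamma$. The real part of a Riemann sum is the required approximation.

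After rescaling, this approximates $\sigma'$ on $[-S^7,S^7]$ to within $\tau/(2S^4)$. Replace each head, with score $s$ and value matrix $\mathbf V$, by heads with scores $a_ks+b_k$ and value matrices $c_k\mathbf V$. One new constant coordinate supplies the $b_k$. The attention output changes by at most $\tau/2$.

In a $\tau'$-run the new coordinate drifts by at most $2L\tau'$, which adds an error of at most $(S/\tau)^C\tau'$. A suitable inverse-polynomial $\tau'$ keeps the total error below $\tau$. □

### C.2. Proof of Theorem 3

Let $|\omega|$ be the number of nonzero bits of $\omega$. For the query $\mathbf x$, define

$$A(\mathbf x)=\frac1N\sum_jy_j\,|\omega(\mathbf x,\mathbf x_j)|,\qquad U(\mathbf x)=\frac1N\sum_jy_j\,\|\mathbf x-\mathbf x_j\|_1,$$

$$m=\frac1N\sum_jy_j,\qquad m_k=\frac1N\sum_jy_jx_{j,k}.$$

**The attention sub-layer:** Each bit of $\omega(\mathbf x,\mathbf x')$ equals $s\bmod2$, where $s=[\mathbf x;1]^\top\mathbf G\,[\mathbf x';1]$ for a 0/1 matrix $\mathbf G$. For integers $0\le s\le(d+1)^2$,

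$$s\bmod2=\mathrm{ReLU}(s)+2\sum_{r=1}^{(d+1)^2}(-1)^r\,\mathrm{ReLU}(s-r).$$

So $O(d^3)$ heads, with values proportional to $y_j$, compute $A(\mathbf x)$. On the cube, $\|\mathbf x-\mathbf x'\|_1$ is a nonnegative bilinear form in $[\mathbf x;1]$ and $[\mathbf x';1]$, so one head computes $U(\mathbf x)$. One head with score $y_j$ and value $[\mathbf x_j;1]$ computes all $m_k$ and $m$.

**The MLP sub-layers:** The first computes

$$U_*=\min_{\mathbf x'}U(\mathbf x')=\sum_k\min(m_k,m-m_k).$$

With $\theta=\epsilon/8$, the second outputs

$$\theta^{-1}\big[\mathrm{ReLU}(U_*-dA(\mathbf x))+\mathrm{ReLU}(m-U(\mathbf x))\big],$$

which is then clipped to $[0,1]$.

**Negative queries:** Let $\mathbf x\notin\Gamma$. By (1), there is a point $\mathbf x'$ such that $|\omega(\mathbf x,\mathbf x_j)|\ge1$ for every positive example $\mathbf x_j\ne\mathbf x'$. Hence $dA(\mathbf x)\ge U(\mathbf x')\ge U_*$. Also $\mathbf x$ differs from every positive example, so $U(\mathbf x)\ge m$. The exact output is 0.

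**Positive queries:** Let $\mathbf x\in\Gamma$, so that $A(\mathbf x)=0$. Write $\bar m,\bar U,\bar U_*$ for the population versions of $m,U,U_*$. With probability at least $1-\epsilon/4$, the numbers $m$ and $m_k$ are all within $\theta/(4d)$ of their means. Then $U$ and $U_*$ are within $\theta/2$ of $\bar U$ and $\bar U_*$. There are three cases.

- If $\bar U_*\ge2\theta$, every positive query receives output 1.
- If $\bar U_*<2\theta$ and $\bar m\ge4\theta$, let $\mathbf x^*$ minimize $\bar U$. Then $m-U(\mathbf x^*)\ge\theta$, so $\mathbf x^*$ receives output 1. The other positive points have mass at most $\bar U(\mathbf x^*)<2\theta$.
- If $\bar m<4\theta$, all positive points together have mass below $4\theta$.

The exact run thus has expected error at most $4\theta+\epsilon/4=3\epsilon/4$. By Lemma A.1, rounding errors add at most $\epsilon/4$. □

### C.3. Proofs of Theorems 4 and 5

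Let $\mu_0$ be uniform on $\mathcal Z$. Under both priors, the average of $\mu$ is $\mu_0$. So a prediction that depends only on the query has average error exactly $1/2$. We show that some $\tau$-run usually makes such a prediction.

**Lemma C.1.** *Under the line prior, every $\varphi:\mathcal Z\to[-1,1]$ satisfies $\mathbb E(\mu\varphi-\mu_0\varphi)^2\le2/q$.*

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and expand

$$\varphi((t,b,c),1)=\sum_{\beta,\gamma}\hat\varphi_t(\beta,\gamma)\,\chi(\beta b+\gamma c).$$

The mean of $\varphi(\cdot,1)$ on $\Gamma_{u,v,w}$, minus its mean on $\mathbb F_q^3$, is

$$X=\frac1q\sum_t\sum_{(\beta,\gamma)\ne0}\hat\varphi_t(\beta,\gamma)\,\chi\big(u\beta t+v(\beta+\gamma t)+w\gamma\big).$$

Suppose $(\beta t,\beta+\gamma t,\gamma)=(\lambda_1,\lambda_2,\lambda_3)$ with $(\beta,\gamma)\ne0$. Then $(\lambda_2,\lambda_3)\ne0$ and $\lambda_3t^2+\lambda_2t=\lambda_1$, and $t$ determines $(\beta,\gamma)$. So each character of $(u,v,w)$ occurs at most twice. Orthogonality and Parseval's identity give

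$$\mathbb EX^2\le\frac2{q^2}\sum_{t,\beta,\gamma}\hat\varphi_t(\beta,\gamma)^2\le\frac2q .$$

The uniform law on the complement of $\Gamma$ is within $q^{-2}$ of uniform in total variation. Hence $|\mu\varphi-\mu_0\varphi|\le|X|/2+q^{-2}$, and the second moment is at most $1/q+2q^{-4}\le2/q$. □

**Bridges:** Consider the trajectory that uses mean clipped gradients under $\mu_0$. It does not depend on the task or the prompt. Along it, by Lemma C.1, each coordinate of each empirical gradient deviates from its $\mu_0$ value with second moment at most $S^2(1/N+2/q)$.

There are at most $S^2$ such coordinates. By Chebyshev's inequality, the trajectory is a $\tau$-run except with probability $S^4\tau^{-2}(1/N+2/q)$. Only the bound on the gradients was used, so the model and the loss are arbitrary.

**A shadow run that ignores the task:** For an averaging network, define recursively $\mathbf r_i^0=e_i$ and

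$$\kappa^l_{ij}(\mathbf z,\mathbf z')=k_l(\mathbf r_i^{l-1}(\mathbf z),\mathbf r_j^{l-1}(\mathbf z')),\qquad\bar\kappa_i^l=\frac1N\sum_{j\le N}\kappa^l_{ij},$$

$$\mathbf a_i^l(\mathbf z)=\mu_0\bar\kappa_i^l(\mathbf z,\cdot),\qquad\mathbf r_i^l(\mathbf z)=\Phi_l(\mathbf r_i^{l-1}(\mathbf z),\mathbf a_i^l(\mathbf z)).$$

The shadow prediction depends only on the query. Fix $i$, $l$ and one coordinate. The quantity tested in Lemma 3.2 is, up to sign, $E_1+E_2$, where

$$E_1=\frac1N\sum_j\big(\kappa^l_{ij}(\mathbf z_i,\mathbf z_j)-\mu\kappa^l_{ij}(\mathbf z_i,\cdot)\big),\qquad E_2=(\mu-\mu_0)\bar\kappa_i^l(\mathbf z_i,\cdot).$$

Given the task and $\mathbf z_i$, the terms with $j\ne i$ are independent and centered, with variance at most $B^2$. The term $j=i$ is at most $2B$ in magnitude. So $\mathbb EE_1^2\le4B^2/N$.

Suppose $\mathbb EE_2^2\le V$ for all $i$, $l$ and coordinates. Chebyshev's inequality, a union bound and Lemma 3.2 show that the average risk is at least

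$$\frac12-\frac{5B}\tau\cdot\frac{4LD}{\tau^2}\Big(\frac{8B^2}N+2V\Big).\tag{4}$$

**Polynomial attention on lines:** By (3), $\bar\kappa_i^l(\mathbf z,\cdot)$ is a combination of at most $S^C$ functions

$$\varphi_\alpha(\mathbf z')=\frac1N\sum_j\mathbf r_j^{l-1}(\mathbf z')^\alpha ,$$

which do not depend on $\mathbf z$ or on the task. These functions and their coefficients are bounded by $S^C$. Hence $|E_2|\le S^C\sum_\alpha|(\mu-\mu_0)\varphi_\alpha|$, whatever $\mathbf z_i$ is. Lemma C.1 gives $V\le S^C/q$, and (4) completes the proof of Theorem 4.

**Parities:** Condition on $\mathbf z_i$. Then

$$E_2=2^{-d}\sum_{\mathbf x}(-1)^{f(\mathbf x)}b(\mathbf x),\qquad b(\mathbf x)=\tfrac12\big(\bar\kappa_i^l(\mathbf z_i,(\mathbf x,0))-\bar\kappa_i^l(\mathbf z_i,(\mathbf x,1))\big).$$

For $\mathbf x\ne\mathbf x'$, the bit $f(\mathbf x)+f(\mathbf x')$ is uniform even given $\mathbf z_i$, because the constant term of $f$ is uniform and independent of its linear part. All cross terms therefore vanish, and $V\le B^22^{-d}$. Substituting into (4) proves Theorem 5. □

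*Proof of Corollary 4.3.* By Lemma A.1, at $\tau=S^{-CL}/100$ the average risk is at most $0.41$. Theorem 4 or 5 gives $S^{CL}(1/N+2^{-d/3})\ge0.09$, and the claim follows. □

## D. Softmax Attention

### D.1. Proof of Lemma 5.1

Fix the prompt, and let $\nu$ be the empirical distribution of its examples. Choose a prime $p\in[1/\zeta,2/\zeta]$ and set

$$\rho=1-1/p,\qquad\Lambda=\lceil20(d+1+\ln(1/\zeta))\rceil,\qquad G=p(\Lambda-1),\qquad K=\Lambda\zeta^{-7}.$$

These choices give $\rho^{-G}\ge e^{\Lambda-1}\ge2^{d+2}K/\zeta$.

**Random weights on values:** Draw independent uniform affine maps $g_1,\dots,g_G:\mathcal Z\to\mathbb F_p$. Let $J(\mathbf z)$ be the number of initial nonzero terms of $g_1(\mathbf z),\dots,g_G(\mathbf z)$, and let $W(\mathbf z)=\rho^{-J(\mathbf z)}$.

The $W(\mathbf z)$ are pairwise independent, and $\Pr(J\ge r)=\rho^r$ for $0\le r\le G$. Hence $\mathbb EW=1+G/p=\Lambda$, and

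$$\Pr(W\ge t)\le1/t\quad(t>0),\qquad\Pr(W\ge t)\ge\rho/t\quad(1\le t\le\rho^{-G}).\tag{5}$$

Each $\mathbf 1\{g_r(\mathbf z)\ne0\}$ is a piecewise linear function of an integer affine form with range in $[0,(d+2)p]$, so one MLP layer computes all of them. A second computes the conjunctions $\mathbf 1\{J\ge r\}$. Both $\ln W$ and $1/W$ are affine in these conjunctions.

**One head:** Use the score $\ln W(\mathbf z_j)\in[0,2\Lambda]$ and the value $[\mathbf z_j;1/W(\mathbf z_j)]$. Put $X_{\mathbf z}=\nu(\mathbf z)W(\mathbf z)$ and $Y=\sum_{\mathbf z}X_{\mathbf z}$. The head outputs

$$\bar{\mathbf z}=\frac1Y\sum_{\mathbf z}X_{\mathbf z}\,\mathbf z\qquad\text{and}\qquad\frac1Y .$$

Call the head *silent* if $Y\le(1-\zeta)K$. Say that it *selects* $\mathbf z$ if $X_{\mathbf z}\ge(1+\zeta)K$ and $Y-X_{\mathbf z}\le\zeta K$. These events are disjoint. If the head selects $\mathbf z$, then $\|\bar{\mathbf z}-\mathbf z\|_\infty\le\zeta$.

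**Probability of selection:** Call $\mathbf z$ heavy if $\nu(\mathbf z)\ge\zeta2^{-d-1}$. Heavy values carry mass at least $1-\zeta$. Pairwise independence gives $\mathbb E[Y-X_{\mathbf z}\mid X_{\mathbf z}]\le\Lambda$. For heavy $\mathbf z$, (5) and Markov's inequality yield

$$\Pr(\text{selects }\mathbf z)\ge\frac{\rho\,\nu(\mathbf z)}{(1+\zeta)K}\Big(1-\frac\Lambda{\zeta K}\Big)\ge(1-3\zeta)\frac{\nu(\mathbf z)}K.\tag{6}$$

**Probability of not being silent:** If $Y>(1-\zeta)K$, one of three events occurs.

- Some $X_{\mathbf z}$ is at least $(1-2\zeta)K$. By (5), this has probability at most $(1+3\zeta)/K$.
- Two of the $X_{\mathbf z}$ exceed $\zeta^3K$. By pairwise independence, this has probability at most $(\zeta^3K)^{-2}\le\zeta/K$.
- The sum $Y'=\sum_{\mathbf z}X_{\mathbf z}\mathbf 1\{X_{\mathbf z}\le\zeta^3K\}$ is at least $\zeta K$.

For the last event, $\mathbb EY'\le\Lambda\le\zeta K/2$, and

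$$\operatorname{Var}Y'\le\sum_{\mathbf z}\int_0^{\zeta^3K}2t\,\frac{\nu(\mathbf z)}t\,dt=2\zeta^3K .$$

By Chebyshev's inequality, its probability is at most $8\zeta/K$. Therefore

$$\Pr(\text{not silent})\le(1+12\zeta)/K.\tag{7}$$

**Many heads:** Use $\lceil2K\ln(1/\zeta)\rceil$ independent heads. By (6), each is non-silent with probability at least $1/(2K)$, so all are silent with probability at most $\zeta$. By (6) and (7), for each heavy $\mathbf z$, the first non-silent head exists and selects $\mathbf z$ with probability at least

$$(1-\zeta)\frac{1-3\zeta}{1+12\zeta}\,\nu(\mathbf z)\ge(1-16\zeta)\,\nu(\mathbf z).$$

Its selection can thus be coupled to equal $\mathbf z_I$ with probability at least $1-17\zeta$.

**Reading the sample:** For each head, compute the flag $\mathrm{gate}(2(1-K/Y)/\zeta)$ and apply $\mathrm{gate}$ to the coordinates of $\bar{\mathbf z}$. The flag is 0 for a silent head and 1 for a selecting head.

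For each coordinate, take the AND of that coordinate, the head's flag and the negations of all earlier flags. Then take the OR over heads. Later heads may produce fractional values in $[0,1]$, but an AND with a zero input is still zero. So the exact output is the selection of the first non-silent head. The depth is constant, and Lemma A.1 handles the rounding errors. □

### D.2. Remaining Proofs

*Proof of Theorem 6.* Run $m$ independent copies of Lemma 5.1 in parallel, with $\zeta=\epsilon/(100m)$. Round their outputs with gates and evaluate $\mathcal A$ in the query token by Lemma A.2.

Except with probability $17m\zeta$, the circuit receives $\mathbf z_{I_1},\dots,\mathbf z_{I_m}$, where the indices are independent, uniform and independent of the prompt. They are distinct except with probability $m^2/N\le\epsilon/2$. In that case the inputs are independent examples of the task. Choosing $\tau$ so that the final drift is at most $\epsilon/4$ finishes the proof. □

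*Proof of Corollary 5.2.* Form an averaging network whose kernel lists $e^s\mathbf V\mathbf h'$ and $e^s$ for each head, with the score $s$ clipped to $[-\Lambda,\Lambda]$. Let $\Phi_l$ perform the divisions and the rest of the layer. The kernel has dimension at most $2S^2$ and bound $B=e^\Lambda S^3$.

Denominators are at least $e^{-\Lambda}$. So errors of size $\tau'=\tau e^{-\Lambda}/(4S^4)$ change each ratio by at most $2e^\Lambda(1+S^3)\tau'\le\tau/S$. By induction, every $\tau'$-run of this network is a $\tau$-run of the transformer. Theorem 5 gives the claim. □

*Proof of Theorem 7.* Part 1 is Theorem 1.

At $N=S$, a polynomial-size circuit can evaluate each sub-layer of a tame or softmax transformer to accuracy $\tau$, and this evaluation is a $\tau$-run. So every $\mathsf{ICL}$ family lies in $\mathsf{PAC}$. Together with Theorem 6, this proves part 3, also for a fixed $\mathrm P$.

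In part 2, the equality follows from Lemma 4.1, applied in both directions. Theorems 3 and 4 put $\mathrm{Line}$ in $\mathsf{ICL}(\mathrm{ReLU})\setminus\mathsf{GD}$, and Theorem 5 excludes parities from $\mathsf{ICL}(\sigma)$.

Parities are in $\mathsf{PAC}$. Given $m$ examples, predict 1 exactly when $[\mathbf x;1;1]$ lies in the $\mathbb F_2$-span of the vectors $[\mathbf x_j;1;y_j]$. This is correct whenever $[\mathbf x;1]$ lies in the span of the $[\mathbf x_j;1]$. By exchangeability, that fails with probability at most $(d+1)/(m+1)$.

The remaining statement for a fixed $\mathrm P$ is Theorem 2. □
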